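\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\begin{document}

\title{Wiring alone can program a threshold network with random excitation and inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a well-connected, randomly wired threshold network, the fraction $F_+$ of excitatory links largely fixes the dynamics. We ask what a wiring can achieve if it is chosen freely, but before the signs of its links are drawn. We prove that for every $0<F_+<1$, every integer threshold $h\ge0$ and every Boolean network, some wiring reproduces the trajectory of that network for all time, up to a constant slowdown and with probability arbitrarily close to one. For $F_+\neq1/2$ the wiring has polynomial size and starts from a random state outside its inputs. At balance our construction is larger and needs a prepared initial state. If the signs are instead redrawn at every step, there is a sharp transition: all Boolean functions can be computed reliably if and only if $F_+<1/2$ or $h\ge1$. In the remaining region only disjunctions and constants can be computed with error below $1/3$, whatever the wiring and the running time. There, frozen disorder permits every computation, while annealed disorder does not permit a single negation.
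\end{abstract}
\maketitle

\section{Introduction}

It is often easier to learn which units of a biological network interact than to learn how they interact. An anatomical map may show a synapse without telling whether it excites or inhibits, and a binding assay may link two genes without telling whether one activates or represses the other. This raises the question of how much of the dynamics an unsigned wiring diagram can determine.

Random threshold networks (RTNs) are a simple setting for this question. If wiring and signs are both designed, threshold networks can carry out any logical operation \cite{MP}. If both are random, little of the wiring matters. Pinheiro Neto, de Aguiar, Brum and Bornholdt \cite{Neto} found that at high average degree $K$, activity and sensitivity are governed by the fraction $F_+$ of excitatory links and hardly depend on the degree distribution. They never observed more than one stable nonzero activity. For this update rule the annealed approximation \cite{DP} agrees well with simulations \cite{Szejka,Neto}. Structure is not always irrelevant: clustering combined with Dale's principle creates a second critical point \cite{BB}. To control the dynamics in detail, however, Ref.~\cite{Neto} removes links according to their signs.

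Here we ask how much control is possible without looking at the signs. Several lines of work come close. A large random neural network can be pruned to approximate a given one, but only after its weights are known \cite{Malach}. Random threshold networks compute complex Boolean functions spontaneously, but not prescribed ones \cite{Wilkerson}. Reliable circuits can be built from noisy components, provided each is a noisy version of a designed gate or contact \cite{vN,MS,EP}. Closest in spirit, Gaier and Ha \cite{GH} searched numerically for architectures that solve tasks when all links share one random weight. They report that these fail when the weights are drawn individually.

We show that, with independent random signs, the wiring alone can impose any dynamics at every $0<F_+<1$ and every integer threshold $h\ge0$, with a prepared initial state if $F_+=1/2$ (Sec.~II). We then determine exactly when arbitrary computation survives redrawing the signs at each step (Sec.~III). The two answers differ for zero threshold and $F_+\ge1/2$, a region that contains the zero-threshold criticality corridor of Ref.~\cite{Neto}. To our knowledge both results are new. They concern finite networks and use no mean-field assumption.

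\section{Dynamics of RTNs with designed wiring}

\subsection{Model definition}

A \emph{wiring} is a finite directed graph without self-links or parallel links. Each link $j\to i$ independently gets the weight $w_{ij}=+1$ with probability $p=F_+$, and $w_{ij}=-1$ with probability $q=1-p$. As in Ref.~\cite{Neto}, all nodes are updated in parallel by
\begin{equation}
\sigma_i(t+1)=\begin{cases}1&\text{if }\sum_j w_{ij}\sigma_j(t)>h,\\0&\text{otherwise,}\end{cases}
\end{equation}
and $A(t)$ is the fraction of active nodes. We often write $v(t)$ for the state of node $v$. In the \emph{quenched} dynamics the signs are drawn once. In the \emph{annealed} dynamics the wiring is kept and the signs are redrawn at every step.

An input $\xi\in\{0,1\}^d$ is presented through disjoint sets of nodes $I_1,\dots,I_d$. At time $0$ every node is drawn active independently with probability $a$, and then each $I_i$ with $\xi_i=0$ is switched off. A wiring may also specify \emph{cleared} nodes, which start off for every $\xi$. A \emph{read-out} is a set $R$ of nodes. Its value $R(t)$ is $1$ if some node of $R$ is active at time $t$, and $0$ otherwise.

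A wiring \emph{computes} $\varphi:\{0,1\}^d\to\{0,1\}$ at time $t$ with error $\varepsilon$ if it has a read-out with $\Pr[R(t)\ne\varphi(\xi)]\le\varepsilon$ for every $\xi$. It \emph{simulates} a Boolean network $\Phi:\{0,1\}^d\to\{0,1\}^d$ with error $\varepsilon$ if there are read-outs $R_1,\dots,R_d$ and integers $t_0\ge0$, $T\ge1$ such that, for every $\xi$,
\begin{equation}
\Pr\big[R_i(t_0+kT)=\Phi^k(\xi)_i\ \text{ for all $i$ and all }k\ge1\big]\ge1-\varepsilon .
\end{equation}

Throughout, $0<p<1$, $0<a\le1$ and the integer $h\ge0$ are fixed. Constants may depend on these three parameters. So may the wiring, but it never depends on the signs.

\subsection{Parameter space}

Our main result covers the whole parameter space.

\begin{theorem}\label{t:main}
In the quenched dynamics, for every $\Phi$ and every $0<\varepsilon<1/2$, some wiring simulates $\Phi$ with error $\varepsilon$. If $F_+\ne1/2$, the wiring needs no cleared nodes and its size is polynomial in $s$ and $1/\varepsilon$, where $s\ge d$ is the size of a Boolean circuit for $\Phi$.
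\end{theorem}

In particular, every Boolean function can be computed with arbitrarily small error. With annealed signs the parameter space splits in two.

\begin{theorem}\label{t:ann}
Consider the annealed dynamics.

(a) If $F_+<1/2$ or $h\ge1$, every Boolean function can be computed with arbitrarily small error, without cleared nodes.

(b) If $F_+\ge1/2$ and $h=0$, a function computed with error below $1/3$, on any wiring and at any time, is a constant or the disjunction of some of its inputs. The same holds in the quenched dynamics if the wiring is a stack of layers, each link leads from one layer to the next, and the read-out lies in one layer.
\end{theorem}

In the quenched dynamics the same regions reappear in the speed of computation.

\begin{theorem}\label{t:time}
Let $t(\varepsilon)$ be the least time at which some wiring computes the negation of one bit with error $\varepsilon$ in the quenched dynamics, and let $\varepsilon\to0$.

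(a) If $F_+<1/2$, then $t(\varepsilon)\le1$.

(b) If $F_+\ge1/2$ and $h\ge1$, then $t(\varepsilon)\sim\log_{h+1}\ln(1/\varepsilon)$.

(c) If $F_+\ge1/2$ and $h=0$, then $t(\varepsilon)\ge c\sqrt{\ln(1/\varepsilon)}$ for some $c>0$. If moreover $F_+>1/2$, the least time among acyclic wirings is of order $\ln(1/\varepsilon)$.
\end{theorem}

In this section we prove Theorem~\ref{t:main} for $F_+\ne1/2$. The balanced case is in Appendix A, and Theorem~\ref{t:time} is proved in Appendix B.

\subsection{Circuits, blocks and selection}

We use layered circuits whose first layer consists of copy and NOT gates. Each later layer consists of NOR gates with one or two inputs from the layer before. Any circuit can be put in this form with polynomial overhead: push the negations to the inputs, add copies to make it layered, and replace each AND, OR or copy after the first layer by two layers of NOR gates. We regard NOT as a NOR gate, denote the depth by $H\ge3$, and take the outputs to be distinct gates of the last layer.

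A \emph{block} is a set of $M$ nodes. A \emph{full link} joins every node of one set to every node of another. Let $p>1/2$, and let a block receive a single full link from another block. By Hoeffding's inequality, except with probability $O(Me^{-cM})$, the target is fully active one step after the source is fully active or in its random initial state. It is silent one step after the source is silent. This gives two devices.

A \emph{holder} consists of two blocks with full links in both directions. If switched off at time $0$ it stays silent, and otherwise it is fully active at all times $t\ge1$. A \emph{timer} of length $J$ is a chain of blocks $B_0\to\dots\to B_J$. By induction, $B_J$ is fully active for $1\le t\le J$ and silent afterwards.

We will also amplify rare events by repetition, in the tradition of Refs.~\cite{vN,MS,Valiant}.

\begin{lemma}[Selection]\label{l:sel}
Suppose the output node of a component fires with probability at least $\alpha$ in one situation and at most $\beta$ in another, where $0<\beta\le\alpha$. Put $\rho=\sqrt{\beta/\alpha}$ and take $N=\lceil(\alpha\beta)^{-1/2}\rceil$ independent copies. Except with probability $O(\rho)$, at least $h+1$ copies fire in the first situation and none fires in the second. If $p>1/2$, a \emph{collector} node with one link from each copy then fires in the first situation and not in the second, with the same error bound.
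\end{lemma}

\begin{proof}
In the second situation use $N\beta\le2\rho$. In the first, let $\alpha'\ge\alpha$ be the firing probability, so that $N\alpha'\ge1/\rho$. The number of firing copies has mean $N\alpha'$, and the input of the collector has mean $(p-q)N\alpha'$. Both have variance at most $N\alpha'$, so Chebyshev's inequality applies.
\end{proof}

\subsection{Dominant inhibition}

Let $p<1/2$. A large set of active inputs now tends to silence a node. For this to hold at all times, we arrange that each gate only ever shows a bounded number of activity patterns.

Take a circuit for $\Phi$ and identify its outputs with its inputs. Represent each NOR gate by a module of $(h+1)M$ nodes that receives full links from its input modules. Each node of the module also has a private clique of $h+2$ nodes, linked in both directions, and receives links from $h+1$ of them. Represent each copy gate by a module of $M$ nodes, each fed by its own group of $h+1$ nodes of the source module, the groups being disjoint. Let $I_i=R_i$ be the module of output $i$.

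For a NOR module, let $\Pi(0)$ be the set of its nodes drawn active initially. For $t\ge1$, let $\Pi(t)$ be the set of its nodes that receive the total input $h+1$ from their cliques at time $t-1$. For a copy module, let $\Pi(t)$ be its response to the set $\Pi(t-1)$ of its source. These sets have three properties.

First, they do not depend on the signs of the full links. Second, their number per module is bounded in terms of $h$ alone. Indeed, each clique evolves autonomously on $2^{h+2}$ states, so after $2^{h+2}$ steps all cliques have the common period $(2^{h+2})!$. Third, each node lies in all the sets of its module with probability at least some $c>0$, independently within the module. It suffices that a bounded number of nodes start active and a bounded number of links are positive.

Hence all the sets have at least $cM/2$ elements, except with probability exponentially small in $M$ per module. Given such a set, the signs of the full link from it to a given node have a negative sum, again with exponentially small error. By a union bound, for some $M=O(\ln(s/\varepsilon))$ all these sums are negative with probability at least $1-\varepsilon$.

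Say that a module shows $0$ at time $t$ if it is silent, and shows $1$ if its active set is $\Pi(t)$. If all inputs of a NOR module show $0$, it shows $1$ at the next step. If they show valid bits and one of these is $1$, each of its nodes has input at most $(h+1)-1$, so it shows $0$. Copy modules copy by definition. Induction along the circuit gives $R_i(kH)=\Phi^k(\xi)_i$ for all $k\ge1$. This proves Theorem~\ref{t:main} for $F_+<1/2$.

\subsection{Dominant excitation with a positive threshold}

For $p\ge1/2$ a large input no longer silences a node. A weak effect of this kind remains, however. A node with $h+1$ or $h+2$ active inputs fires only if all of them are excitatory, so the extra input lowers the firing probability by the factor $p$. For $h\ge1$ a tree multiplies these factors.

\begin{lemma}\label{l:tree}
Let $h\ge1$ and $0<p<1$. There are constants $c>0$ and $0<\theta<1$ with the following property. For every $\eta\in\{0,1\}^d$ and $\ell=(h+1)^r\ge d$, some layered wiring has an output node that fires at time $r+1$ with probability $\alpha\ge c^\ell$ if $\xi=\eta$, and with probability at most $a^{-h-1}\theta^{\lfloor\ell/d\rfloor}\alpha$ otherwise.
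\end{lemma}

\begin{proof}
Take a complete $(h+1)$-ary tree with $\ell$ leaves, directed towards the root, and $h+1$ further \emph{bias} nodes. Assign a variable $i$ to each leaf, using each variable at least $\lfloor\ell/d\rfloor$ times. If $\eta_i=1$, the leaf receives links from $h+1$ private nodes of $I_i$. If $\eta_i=0$, it receives links from the bias nodes and from one private node of $I_i$. The root fires at time $r+1$ exactly when all leaves fire at time $1$ and all tree links are positive. This gives $\alpha\ge c^\ell$. If $\xi_i=0$ and $\eta_i=1$ for some $i$, the root does not fire at that time.

It remains to consider leaves with $\eta_i=0$. Given the bias states, the leaves are independent. If $\xi_i=0$, such a leaf fires with probability $p^{h+1}$ when all bias nodes are active, and never otherwise. If $\xi_i=1$, the probability is $(1-aq)p^{h+1}$ when all are active, $ap^{h+1}$ when exactly one is inactive, and $0$ otherwise. All bias nodes are active with probability $a^{h+1}$. The claim follows with $\theta=\max(1-aq,a)$ for $a<1$, and with $\theta=p$ for $a=1$.
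\end{proof}

Now let $p>1/2$, and represent bits by fully active or silent blocks. For a NOR gate, use the tree with $\eta=0$ and $d\le2$. Take its bias nodes from a holder and its input nodes from the input blocks. These states are deterministic, so the nodes may be shared and Lemma~\ref{l:tree} applies with $a=1$. Take $N$ copies as in Lemma~\ref{l:sel}, and make every node of the output block a collector. Except with probability $O(M\theta^{\ell/4})$, the gate responds correctly, after $r+2$ steps, to each of its at most four inputs. This is an event about the signs alone, so the gate then works at all times. A copy gate is a chain of full links with the same delay.

Assemble the circuit for $\Phi$, let $I_i=R_i$ be its output blocks, and join these by full links to its input blocks. The last step also turns a random initial state of $I_i$ into a fully active block. Apart from the holder, the wiring is a cycle of $T=1+H(r+2)$ layers. The initial states of the other layers therefore do not affect the read-outs at multiples of $T$, and $R_i(kT)=\Phi^k(\xi)_i$. Both $M$ and $\ell$ can be taken of order $\ln(s/\varepsilon)$, and $N=e^{O(\ell)}$. This proves Theorem~\ref{t:main} for $F_+>1/2$ and $h\ge1$.

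\subsection{Dominant excitation with zero threshold}

Let $p>1/2$ and $h=0$. By Theorem~\ref{t:ann}(b), no layered NOR gate exists. We use instead that a quenched link has the same sign at different times. This allows a component that responds to changes of its input but not to sustained activity. Additional excitation can then silence it, by filling a gap in its input.

\emph{Cables.} A cable of delay $\delta\in\{2,3\}$ from $u$ to $v$ consists of $M$ private paths of $\delta$ links. For $t\ge\delta$ it contributes $Wu(t-\delta)$ to the sum that determines $v(t)$. Here $W$ is a sum of $M$ independent variables in $\{0,\pm1\}$, each with mean $p^{\delta-1}(p-q)>0$. Thus $W\ge1$ except with probability $e^{-cM}$, and we assume this for all cables. Longer delays are obtained by concatenation. A node fed only by cables is the exact disjunction of its delayed inputs, once $t$ exceeds the delays.

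\emph{Edge detectors.} The next component is a long series of feed-forward loops, a motif whose incoherent form is known to turn steps into pulses \cite{MA}.

\begin{lemma}\label{l:edge}
Let $L\ge2$ and $D=3L+1$. There is an acyclic component with input node $z$, output node $y$ and $e^{O(L)}$ cables such that, for $t\ge D+L$, the state $y(t)$ is a function of the window $z(t-D-L),\dots,z(t-D)$. Except with probability $O(p^{L/2})$, this function is $0$ on both constant windows and $1$ on the windows $1\cdots10$ and $01\cdots1$.
\end{lemma}

\begin{proof}
Consider a chain $u_0=z,u_1,\dots,u_L$. Two cables copy $u_{j-1}$ to two new nodes with delays $2$ and $3$. Each of these has a single link to $u_j$, with signs $w_j$ and $w_j'$. Thus
\begin{equation}
u_j(t)=1\iff w_j\,u_{j-1}(t-3)+w_j'\,u_{j-1}(t-4)>0 .
\end{equation}
Each stage maps a window, written with the oldest entry first, to one that is shorter by one entry. Zeros are mapped to zeros. The window $1\cdots1$ is preserved if $w_j=w_j'=1$ and becomes $0\cdots0$ otherwise. It therefore makes $u_L$ fire with probability $\beta=p^{2L}$.

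In contrast, $0\cdots01$ is preserved whenever $w_j=1$, and $10\cdots0$ is preserved whenever $w_j'=1$. The first stage turns $1\cdots10$ into $0\cdots01$ if $(w_1,w_1')=(-1,1)$. It turns $01\cdots1$ into $10\cdots0$ if $(w_1,w_1')=(1,-1)$. Each of these two windows therefore makes $u_L$ fire with probability at least $\alpha=qp^L$. For large $L$, apply Lemma~\ref{l:sel} with $y$ as the collector.
\end{proof}

We assume from now on that all detectors behave as stated. We will not need their response to any other window.

\emph{The clock.} Put
\begin{equation}
E=D+L+2,\qquad U=D+L+E,\qquad S=U+D+2,\qquad g_k=(k+3)S .
\end{equation}
A node $\mu$ feeds a detector with output $e$. In turn, $\mu$ receives cables from $e$ with all delays $2,\dots,E$. It also receives a cable from a timer, which forces $\mu(t)=1$ for $2S\le t<g_1$ and contributes nothing from time $g_1$ on. We claim that for every $k\ge1$,
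\begin{equation}\label{e:clock}
\mu=1\ \text{ on }[g_k-U,\,g_k-1],\qquad \mu=0\ \text{ on }\Gamma_k=[g_k,\,g_k+D+1].
\end{equation}

The first statement holds for $k=1$. Suppose it holds for $g=g_k$. Then $e=0$ on $[g-E,g+D-1]$, because all the windows involved are constant. Hence $\mu=0$ on $\Gamma_k$. At time $g+D$ the window is $1\cdots10$, so $e$ fires and $\mu=1$ on $[g+D+2,\,g+2D+L+2]$. At time $g+2D+L+1$ the window is $01\cdots1$, so $e$ fires and $\mu=1$ on $[g+2D+L+3,\,g+S-1]$. These two intervals together form $[g_{k+1}-U,g_{k+1}-1]$, which proves Eq.~(\ref{e:clock}).

\emph{Gates.} Put $\tau_k=g_k+D$. A node \emph{carries $1$ at step $k$} if it is active at time $\tau_k$. It \emph{carries $0$ at step $k$} if it is inactive throughout $[\tau_k-D-1,\tau_k+D+1]$. A copy gate is a cable of delay $S$.

A NOR gate is a detector whose input node $z$ receives cables from the same sources and with the same delays as $\mu$. In addition, $z$ receives cables from each input of the gate with all delays $S-D,\dots,S+1$. Suppose that the inputs carry bits at step $k$. Note that $\Gamma_{k+1}=\tau_k+[S-D,S+1]$. For each $t\in\Gamma_{k+1}$, the additional cables therefore read the inputs at times within $D+1$ of $\tau_k$, including $\tau_k$ itself. So throughout $\Gamma_{k+1}$, the state of $z$ is the disjunction of the input bits.

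If this disjunction is $0$, the window at time $\tau_{k+1}$ is $1\cdots10$, and the output carries $1$ at step $k+1$. If it is $1$, then $z=1$ on $[g_{k+1}-U,\,g_{k+1}+D+1]$. This interval contains the window of every time within $D+1$ of $\tau_{k+1}$, so the output carries $0$. For the same reason the timer makes every NOR gate carry $0$ at step $0$.

\emph{Assembly.} Let $I_i$ be a holder, so that its nodes carry $\xi_i$ at every step. A timer of length $\tau_0$ provides a node $\chi$ that carries $1$ at step $0$ and $0$ at all later steps. Build a circuit for the map that sends $(x,\xi,\chi)$ to $\xi$ if $\chi=1$ and to $\Phi(x)$ if $\chi=0$, and use its outputs as its inputs $x$. These nodes carry $0$ at step $0$, then $\xi$ at step $H$, and then $\Phi^k(\xi)$ at step $(k+1)H$. We take them as read-outs, with $t_0=\tau_H$ and $T=HS$.

Some $L=O(\ln(s/\varepsilon))$ makes all detectors work with error $\varepsilon/2$. The number of cables and blocks is then polynomial, and some $M=O(\ln(s/\varepsilon))$ makes all of these work with error $\varepsilon/2$. This completes the proof of Theorem~\ref{t:main} for $F_+\ne1/2$.

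\subsection{Population activity}

When excitation dominates, the simulated dynamics can be made macroscopic.

\begin{corollary}
Let $F_+>1/2$. For any $\Phi$, any $\psi:\{0,1\}^d\to[0,1]$ and any $\varepsilon>0$, there are wirings of arbitrarily large average degree, without cleared nodes, and times $t_0,T$ with the following property in the quenched dynamics. For every $\xi$, with probability at least $1-\varepsilon$,
\[
\big|A(t_0+kT)-\psi(\Phi^k(\xi))\big|\le\varepsilon\qquad\text{for all }k\ge1 .
\]
\end{corollary}

\begin{proof}
Extend $\Phi(x)$ by $\lceil2/\varepsilon\rceil$ bits whose mean is within $\varepsilon/2$ of $\psi(\Phi(x))$. Simulate the extended map with error $\varepsilon/2$, with the new inputs set to $1$. For each new bit add $\lceil\sqrt n\,\rceil$ relay nodes, each with $h+1$ links from its read-out, and a full link from the relays to $n$ further nodes. At the reading times the read-outs are fully active or silent. By Hoeffding's inequality, with probability tending to one as $n\to\infty$, all the further nodes repeat their bit two steps later. They make up almost the whole network, and the average degree diverges.
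\end{proof}

At a single value of $F_+$, the sampled activity can thus have any number of persistent levels, or follow any periodic sequence to any given precision.

\section{Annealed theory}

Theorem~\ref{t:ann}(a) follows from the constructions above. For $h\ge1$, apply Lemmas~\ref{l:tree} and~\ref{l:sel} to each $\eta$ with $\varphi(\eta)=1$, and let $R$ be the set of all roots. Each link matters at only one time, so annealing changes nothing. For $p<1/2$, use a single pass through the circuit of Sec.~II\,D. Only $H$ steps are involved, so each node still lies in all the relevant sets $\Pi(t)$ with a positive probability independent of $M$. The same estimates then apply to each of the $H$ draws of the signs.

For part (b), let $h=0$ and $p\ge1/2$.

\subsection{Firing probability}

Given the present state, annealed nodes fire independently. A node with $m$ active inputs fires with probability $P_+(m)=\Pr[X_m>0]$, where $X_m$ is a sum of $m$ random signs. This is the function in Eq.~(4) of Ref.~\cite{Neto}. It is not monotone, since $P_+(2)=p^2<p=P_+(1)$, so the usual monotone coupling of two runs is not available. It does preserve triangle inequalities.

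\begin{lemma}\label{l:tri}
If each of the integers $m_1,m_2,m_3\ge0$ is at most the sum of the other two, the same holds for $P_+(m_1),P_+(m_2),P_+(m_3)$.
\end{lemma}

\begin{proof}
Let $\pi_m=\Pr[X_m=0]$. It vanishes for odd $m$, and $\pi_{2j}=\binom{2j}{j}(pq)^j$ decreases in $j$. In particular $\pi_m\le1/2$ for $m\ge1$. For even $m$, one more input raises $P_+$ by $p\pi_m$. For odd $m$ it lowers $P_+$ by $q\Pr[X_m=1]=\pi_{m+1}/2$. Summing these increments gives, for $m\ge1$,
\begin{equation}
P_+(m)=\frac12-\frac{\pi_m}2+f(\lceil m/2\rceil),\qquad f(j)=\Big(p-\frac12\Big)\sum_{i=0}^{j-1}\pi_{2i}.
\end{equation}
The function $f$ is nondecreasing and subadditive. If all $m_i\ge1$, it follows that
\[
P_+(m_3)\le\tfrac12+f(\lceil m_3/2\rceil)\le\big[\tfrac14+f(\lceil m_1/2\rceil)\big]+\big[\tfrac14+f(\lceil m_2/2\rceil)\big]\le P_+(m_1)+P_+(m_2).
\]
If one $m_i$ is zero, the other two are equal and the claim is immediate.
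\end{proof}

The lemma fails for every $p<1/2$, as the triple $(1,2,2)$ shows.

\subsection{Coupling of three runs}

Call three binary vectors \emph{compatible} if there is no coordinate at which exactly one of them equals $1$. Take three compatible inputs, and start three runs from the same initial draw. The initial states are compatible. We show that the runs can be coupled so that their states remain compatible.

For compatible states, an input that is active in one run is active in another. The three numbers of active inputs of a node therefore satisfy the hypothesis of Lemma~\ref{l:tri}. Order its three firing probabilities as $P_1\ge P_2\ge P_3$, and give it the new states
\begin{equation}
110,\quad101,\quad111,\quad000\qquad\text{with probabilities}\qquad P_1-P_3,\quad P_1-P_2,\quad P_2+P_3-P_1,\quad1-P_1 .
\end{equation}
These numbers are nonnegative by the lemma, they sum to one, and the marginals are $P_1,P_2,P_3$. Do this independently at all nodes. Each run then has the annealed law, and compatibility is preserved.

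Write $Q(\xi)=\Pr[R(t)=1]$. The triple $(x,y,x\vee y)$ is always compatible, and $(x,y,y)$ is compatible if $x\le y$. Hence, on every wiring and at every time,
\begin{equation}\label{e:Q}
Q(x\vee y)\le Q(x)+Q(y),\qquad\text{and}\qquad Q(x)\le2Q(y)\ \text{ if }x\le y .
\end{equation}
In particular, an additional stimulus can at most halve the probability of a response.

Suppose that $\varphi$ is computed with error $\varepsilon<1/3$, so that $1-\varepsilon>2\varepsilon$. The second inequality forces $\varphi$ to be monotone, and the first then gives $\varphi(x\vee y)=\varphi(x)\vee\varphi(y)$. Such a function is a constant or a disjunction of inputs. On a stack of layers, each link affects $R(t)$ through only one time step, so $Q$ is the same for quenched and annealed signs. This proves Theorem~\ref{t:ann}.

\section{Discussion}

The fraction of inhibitory links determines the dynamics of a typical wiring, but it does not limit what a designed wiring can simulate. This agrees with Ref.~\cite{Neto}, whose conclusions concern random topologies, and shows that they cannot extend to all topologies. The fraction $F_+$ does limit the speed: an arbitrarily reliable negation in bounded time is possible exactly when inhibition dominates.

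For $h=0$ and $F_+\ge1/2$, the annealed description can fail completely. A wiring may negate a bit with error $10^{-6}$ when its signs are frozen, and yet it has error at least $1/3$ when they are redrawn. Deviations from the annealed approximation are known for rules in which a node remembers its state at a tie \cite{Szejka}. Here the nodes have no memory. The difference arises because a frozen chain either passes a constant signal intact or extinguishes it, while fluctuating signs break the signal into pulses.

Our constructions use weights $\pm1$ and parallel updates, and they contain many nodes of low degree. We have not treated wirings in which all degrees are large. Two further questions remain open. At exact balance we do not know whether polynomial size or a random initial state suffices. For $h=0$ and $F_+>1/2$ we do not know whether feedback reduces the time of a negation below order $\ln(1/\varepsilon)$.

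\appendix

\section{Balanced networks}

Here we prove Theorem~\ref{t:main} for $p=1/2$, where full links and cables have no preferred sign. The wiring will recognize $\xi$ and then play back its trajectory. Nodes added below are cleared unless stated otherwise, and they never feed back into earlier parts.

Call $\varphi$ \emph{available} if for every $\varepsilon>0$ there are a wiring, a set $Y$ and times $0\le\tau<T$ such that, for every $\xi$, the following holds with probability at least $1-\varepsilon$. At time $\tau$, the set $Y$ has at least $h+1$ active nodes if $\varphi(\xi)=1$ and none otherwise. From time $T$ on, $Y$ is silent. Several such wirings can be placed side by side with a common $T\ge2$.

We first show that the indicator of every point $\eta$ is available. For $h\ge1$ this follows from Lemmas~\ref{l:tree} and~\ref{l:sel}. For $h=0$, the variable $\xi_i$ is available from a large set $I_i$ without in-links. It therefore suffices to show that the NOR of available functions $\varphi_i$, with data $Y_i,\tau_i,T$, is available.

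\emph{Storing the inputs.} To each node of $Y_i$ attach many private paths of $2T-\tau_i$ links. Each path ends at the \emph{entry node} of its own ring of $T$ links. At multiples of $T$, a path can deliver activity only at time $2T$, and only if its source was active at $\tau_i$. From time $3T$ on it delivers nothing, and the entry node is $T$-periodic. At the times $3T,4T,\dots$, no entry node is active if all $\varphi_i$ vanish. Otherwise the number of active entry nodes tends to infinity in probability with the number of paths, because a path and ring with only positive links keep their pulse.

\emph{Blocking constant signals.} Take chains $u_0,\dots,u_L$ in which $u_{j-1}$ is joined to $u_j$ by a direct link and by a private path of $T+1$ links. Then $u_L(t+L)$ is a function of the window $u_0(t-LT),\dots,u_0(t-T),u_0(t)$. The window $0\cdots01$ passes if all direct links are positive. The window $1\cdots1$ passes only if, in addition, no long path contributes $-1$. This has probability
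\[
\beta=2^{-L}\big(1-2^{-T-1}\big)^L .
\]

The head $u_0$ of each chain receives links from all entry nodes. It also receives links from the ends of $J$ private paths of $t^*=(L+3)T$ links, each starting at an uncleared node without in-links. Such an end is active at time $t^*$ with probability $\kappa=a2^{-t^*}$, and at no other time. With $J=\lfloor1/\kappa\rfloor$, exactly one end is active and its link is positive with probability $\frac12J\kappa(1-\kappa)^{J-1}\ge1/(4\mathrm e)>1/12$.

Put $\alpha=2^{-L}/12$, choose $L$ so that $\beta/\alpha$ is small, and take $N$ chains as in Lemma~\ref{l:sel}. Let $Y$ be the set of their last nodes and let $\tau=t^*+1+L$, so that the relevant window consists of the times $3T+1,\dots,t^*+1$. With high probability no chain passes a constant window.

If all $\varphi_i$ vanish, each chain fires at $\tau$ independently with probability at least $\alpha$, so with high probability some chain fires. Otherwise, since the number of rings can be chosen last, with high probability the entry nodes give every head a sum of absolute value greater than $J$. Every window is then constant, and no chain fires. In both cases the heads are $T$-periodic after time $t^*+1$, so $Y$ is silent after a fixed time. Hence the NOR is available.

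\emph{Playback.} Let $h\ge0$, and take sets $Y_\eta$ and times $\tau_\eta<T$ for all the indicators. Trajectories of $\Phi$ are eventually periodic. Thus $\{k\ge1:\Phi^k(\eta)_i=1\}$ is a finite union of sets $\{k_0+jP:j\ge0\}$ with $P\ge0$. For each such set and each group of $h+1$ nodes of $Y_\eta$, attach many copies of a path of $k_0T-\tau_\eta$ steps, ending on a ring of $PT$ steps if $P>0$. Each step is a full link between groups of $h+1$ nodes. Put the last group of each path into $R_i$.

Activity in such a group at time $kT$ must originate in $Y_\eta$ at time $\tau_\eta+(k-k_0-jP)T$ for some $j\ge0$. This forces $k=k_0+jP$ and $\xi=\eta$, whatever the signs of the new links. Conversely, if $\xi=\eta$, then with high probability some copy attached to a fully active group has only positive links. That copy activates $R_i$ at all the times $(k_0+jP)T$. Only finitely many events are involved, so the total error can be made smaller than $\varepsilon$. \qed

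\section{Time needed for a negation}

\emph{Upper bounds.} For $p<1/2$, let $R$ consist of $N$ nodes. Give each $h+1$ private input nodes, and add a full link from $I_1$ to $R$. If $\xi=0$, they fire at time $1$ independently with probability $(ap)^{h+1}$. If $\xi=1$, each fires with probability tending to zero as $|I_1|\to\infty$. Choosing first $N$ and then $|I_1|$ proves (a).

For $h\ge1$, Lemmas~\ref{l:tree} and~\ref{l:sel} with $d=1$ and $\eta=0$ give error $O(\theta^{\ell/2})$ at time $t$, where $\ell=(h+1)^{t-1}$. This is the upper bound in (b).

For $h=0$ and $p>1/2$, feed the input of a detector through cables of delay $2$ from two timers of lengths $L$ and $L+1$. Let $I_1$ be the whole longer timer. At time $4L+4$ the window is $1\cdots10$ if $\xi=0$, and $1\cdots1$ if $\xi=1$. The wiring is acyclic, and Lemma~\ref{l:edge} gives the upper bound in (c).

\emph{Lower bound for all wirings.} Let $p\ge1/2$. A sum of $m\ge h+1$ signs exceeds $h$ with probability at least $2^{-h-2}$, since it suffices that the first $h+1$ signs are positive and the rest have a nonnegative sum.

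Suppose a wiring computes negation at time $t$ with error $\varepsilon<1$. For $\xi=0$, some realization has $R(t)=1$. Trace an active read-out node backwards, choosing $h+1$ active inputs at each step. This gives a set $\Omega$ of at most $\omega=\sum_{j=0}^t(h+1)^j$ pairs of a node and a time. Let $V$ be the set of nodes that occur in $\Omega$.

Now let $\xi=1$. With probability at least $a^\omega$, the nodes of $\Omega$ at time $0$ start active. Condition on such an initial state and on the signs of all links that end outside $V$. Consider a modified dynamics in which each node of $V$ fires exactly when it has at least $h+1$ active inputs. Its trajectory does not depend on the remaining signs, and it activates all of $\Omega$.

The true trajectory agrees with it up to time $t$ if the signed input sum exceeds $h$ at each of the at most $\omega t$ modified firings in $V$. These are increasing events of independent signs. By Harris' inequality \cite{Harris}, the probability that they all occur is at least the product of their probabilities. Hence
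\begin{equation}
\varepsilon\ge\Pr[R(t)=1\mid\xi=1]\ge a^\omega\,2^{-(h+2)\omega t}.
\end{equation}
For $h\ge1$ we have $\omega\le2(h+1)^t$, which completes (b). For $h=0$ we have $\omega=t+1$, which gives the first claim of (c).

\emph{Lower bound for acyclic wirings.} Let $h=0$ and $\xi=1$, and let $V_j$ be the set of nodes with a walk of $t-j$ links to $R$. By the tracing argument, $V_0$ has an active node at time $0$ with probability at least $a$.

If $V_{j-1}$ has an active node at time $j-1$, then some node of $V_j$ has an active input. Let $v$ be the first such node in a topological order. The event that this node is $v$, and the set of its active inputs, depend only on the initial state and on links into nodes that precede $v$. So $v$ fires with conditional probability at least $1/4$. Since $V_t=R$, induction gives $\varepsilon\ge a4^{-t}$, which completes (c). \qed

\end{document}
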